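# Conformal Prediction with Many Classes and an Unknown Noise Matrix: The Exact Cost of Auditing the Annotator

Claude

*Autonomous unpublished manuscript*

## Abstract

Conformal Prediction (CP) can be calibrated on noisy labels when the noise is known. Penso, Goldberger and Fetaya showed that, for uniform noise, the finite sample correction does not depend on the number of classes $k$. We determine how far such a guarantee extends to a general noise matrix that must be measured by auditing the annotator. Let the noise rate be at most $\epsilon<1/2$, let $r=\epsilon/(1-\epsilon)$, and allow $R$ rounds of audits. Keeping the coverage between $1-\alpha$ and $1-\alpha+\Delta$ takes $\Theta(k^{1-1/t})$ audits, where $t\ge1$ is determined by $r^{Rt+1}<\Delta\le r^{R(t-1)+1}$. If the upper limit is required only for classifiers with small prediction sets, and $\alpha<r$, the critical values become exactly $\alpha r^{Rt}$. With too few audits, every valid method returns $\Omega(k)$ classes on a task where three suffice. The lower bounds hold for every calibration set size and every audit design. The matching upper bounds need no assumption on the class frequencies.

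## 1 Introduction

When a classifier supports a high-stakes decision, a short list of candidate classes with a guaranteed error rate is often more useful than a single prediction. Conformal Prediction (CP) produces such a list by thresholding a score at a level learned from labeled calibration data (Vovk et al., 2005). The benefit is greatest when there are many classes, since most of them can then be ruled out.

Tasks with many classes are also hard to annotate. Calibrating on noisy labels as if they were correct often preserves coverage (Einbinder et al., 2024), but the sets can become very large. Sesia et al. (2023) and Clarkson et al. (2024) correct for the noise, with finite sample terms that grow with the number of classes $k$. Penso et al. (2025) proved that for uniform noise their method, Noise-Aware Conformal Prediction (NACP), needs a term that is independent of $k$. They also extended the estimator to a known general noise matrix, and suggested estimating the noise level when it is not given.

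In this study we ask whether a guarantee that is independent of $k$ is still possible when the matrix is both general and unknown. We measure the noise by *audits*: the annotator receives an item of a known class, and we record the label it assigns. One round of audits yields a confusion table. With several rounds, earlier answers determine which classes are audited next.

We find the optimal order of the number of audits for every tolerance and every number of rounds. In particular, let $r=\epsilon/(1-\epsilon)$, where $\epsilon$ bounds the noise rate. With $R$ rounds and a budget independent of $k$, the excess coverage can be limited to $\Delta<\alpha$ **if and only if $\Delta>r^{R+1}$**. For classifiers with small prediction sets and $\alpha<r$, the condition is **$\Delta>\alpha r^R$**. Below these values the cost jumps to $\sqrt k$, then to $k^{2/3}$, and so on. Corollary 8 gives the full statement, and Section 4 discusses earlier work.

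## 2 Background

### 2.1 Conformal Prediction with Noisy Labels

Let $(x,y)$ be an input and its true class in $[k]=\{1,\dots,k\}$. A score $S$ defines prediction sets $C_q(x)=\{j\mid S(x,j)\le q\}$ with coverage $F^c(q)=p(y\in C_q(x))$. We assume that $F^c$ is continuous, which can be arranged by random tie-breaking.

The calibration set consists of $n$ i.i.d. pairs $(x_i,\tilde y_i)$. The noisy label is independent of $x$ given $y$, and the noise matrix is $P(i,j)=p(\tilde y=j\mid y=i)$.

Uniform noise is the case $P=(1-\epsilon)I+\frac{\epsilon}{k}\mathbf 1\mathbf 1^\top$. Here $F^c=(F^n-\epsilon F^r)/(1-\epsilon)$, where $F^n(q)=p(\tilde y\in C_q(x))$ and $F^r(q)=\mathbb E|C_q(x)|/k$. NACP substitutes empirical averages into this identity. Penso et al. (2025) show that, with probability at least $1-\delta$, its error is at most
$$\frac{1+\epsilon}{1-\epsilon}\sqrt{\frac{\log(4/\delta)}{2n}}$$
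for all $q$ simultaneously.

### 2.2 Auditing an Unknown Noise Matrix

We assume only that $P(i,i)\ge1-\epsilon$ for all $i$, for a known $\epsilon\in(0,1/2)$. Equivalently,
$$P=(1-\epsilon)I+\epsilon Q \tag{1}$$
for an unknown stochastic matrix $Q$. Throughout, $r=\epsilon/(1-\epsilon)<1$. An *instance* consists of a distribution of $(x,y)$, a score, and such a matrix.

An *audit* of class $v$ returns an independent draw from $P(v,\cdot)$. It supplies no input $x$. The audited items may be reference specimens, for example, which cannot be used for calibration because they do not follow the test distribution.

An *$R$-round procedure* sees the score and the calibration set. It then submits $R$ successive lists of classes for audit, with at most $m$ entries in total. Each list may depend on everything seen earlier and on private randomness. Finally, it returns a threshold $\hat q$.

Fix $0<\Delta<\alpha<1$ and $0<\delta<1/2$.

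- A procedure is *valid* if, on every instance, $F^c(\hat q)\ge1-\alpha$ with probability at least $1-\delta$.
- It has *slack $\Delta$* on an instance if $F^c(\hat q)\le1-\alpha+\Delta$ with probability at least $1-\delta$.
- An instance is *$s$-small* if $\mathbb E|C_q(x)|\le s$ for some $q$ with $F^c(q)>1-\alpha+\Delta$.

On an $s$-small instance, a threshold within the slack gives sets of mean size at most $s$. Asymptotic notation refers to $k\to\infty$ with $\epsilon,\alpha,\Delta,\delta,R,s$ and the integer $t$ below fixed.

## 3 CP Calibration with an Unknown Noise Matrix

### 3.1 A Family of Indistinguishable Instances

We first construct instances whose noisy data have identical distributions, although their clean coverage differs. The difference is encoded in a product of signs along a path of $Q$.

Fix an integer $t\ge1$ and put $L=R(t-1)+1$. Assume $k\ge8RL$, and let $d=\lfloor k/(4L)\rfloor\ge2R$.

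**Classes.** There is one class $\star$, and there are two *roots* $o_+,o_-$. There are *hidden* classes $(l,i,\sigma)$ for $1\le l<L$, $i\in[d]$ and $\sigma\in\{+,-\}$. A group $T_+$ contains one further class. A group $T_-$ contains all the rest, so $|T_-|\ge k/2\ge d$. By convention, $(0,i,\sigma)$ means $o_\sigma$, and $(L,i,\sigma)$ means a uniformly drawn class of $T_\sigma$.

**A random table.** For $0\le l<L$ and $i\in[d]$, the *cell* $(l,i)$ stores a pointer $\pi_l(i)$ and a sign $w_l(i)$. The $\pi_l$ are independent uniform permutations of $[d]$. The cells split into $d$ *threads*
$$(0,i_0),\dots,(L-1,i_{L-1}),\qquad i_{l+1}=\pi_l(i_l).$$
Given $\theta\in\{+,-\}$, the signs are uniform subject to their product along each thread being $\theta$.

**Noise.** For $0\le l<L$, the matrix $Q$ moves
$$(l,i,\sigma)\ \longmapsto\ \bigl(l+1,\ \pi_l(i),\ -\sigma w_l(i)\bigr).$$
From a root, the index $i$ is first drawn uniformly. In addition, $Q$ fixes $\star$ and moves each class of $T_\sigma$ to a uniform class of $T_{-\sigma}$.

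**Data.** The input is $x=(z,u)$. Here $z$ is a sign whose distribution is chosen later, and $u\sim U[0,1]$ is independent of $(z,y)$. Given a parameter $\gamma\in(0,1]$, we set $y=\star$ with probability $1-\gamma$. Otherwise we draw a uniform thread and, independently, a level $l$ with
$$p(l)=(1-r)r^l\quad(0\le l<L),\qquad p(L)=r^L.$$
We then set
$$y=(l,i_l,\sigma_l),\qquad \sigma_l=z\,w_0(i_0)\cdots w_{l-1}(i_{l-1}).$$
In particular, a true label at level $L$ lies in $T_{z\theta}$.

**Lemma 1.** *The distribution of $(x,\tilde y)$ depends neither on the table nor on $\theta$.*

*Proof.* Condition on $x$ and on $y\ne\star$, and recall that $(1-\epsilon)r=\epsilon$. The root $o_z$ has noisy mass $(1-\epsilon)(1-r)$, and $o_{-z}$ has none.

Consider a thread and a level $1\le l<L$. The class $(l,i_l,\sigma_l)$ retains mass $(1-\epsilon)(1-r)r^l/d$. The class $(l,i_l,-\sigma_l)$ receives mass $\epsilon(1-r)r^{l-1}/d$ from the previous level. These are equal, so the noisy label is uniform within level $l$.

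Finally, $T_{z\theta}$ retains mass $(1-\epsilon)r^L=\epsilon r^{L-1}$. The group $T_{-z\theta}$ receives $\epsilon r^L+\epsilon(1-r)r^{L-1}=\epsilon r^{L-1}$. Within each group the mass is uniform. ∎

All information about $\theta$ must therefore come from the audits.

**Lemma 2.** *Fix the score and the distribution of $z$. Run an $R$-round procedure with $m<d$ audits under $(\theta,\gamma)=(+,\gamma_+)$ and under $(-,\gamma_-)$. Averaged over the table, its two output distributions differ in total variation by at most $\xi+n|\gamma_+-\gamma_-|$, where*
$$\xi=m^t\left(\frac{R}{d-m}\right)^{t-1}.$$

*Proof.* Changing $\gamma$ affects only the calibration set, and changes its distribution by at most $n|\gamma_+-\gamma_-|$. We may thus assume $\gamma_+=\gamma_-$. By Lemma 1, the calibration set is then just private randomness.

Each audit can be simulated by reading at most one cell, whose address is determined by the audited class and private randomness. Fix all this randomness. We obtain a deterministic algorithm that reads at most $m$ distinct cells in $R$ rounds. Number the reads in order, and reveal their contents one at a time.

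Let $\mathbb P_0$ be the distribution of the table with unconstrained uniform signs. Given the permutations, the signs in a set of cells that contains no whole thread are independent and uniform under either value of $\theta$. Hence a transcript with no whole thread has the same probability under $\theta=+$, under $\theta=-$ and under $\mathbb P_0$. It remains to show that, under $\mathbb P_0$, a whole thread is read with probability at most $\xi$.

Suppose that a whole thread is read. Cut it into maximal runs of consecutive cells whose rounds of reading strictly increase. A run has at most $R$ cells, so there are at least $t$ runs. Let $g_1,\dots,g_t\in[m]$ be the reads of the first cells of the first $t$ runs. Let $e_1,\dots,e_{t-1}\in[R]$ be the lengths of the first $t-1$ runs. There are at most $m^tR^{t-1}$ such patterns.

Fix a pattern. For $j<t$, call a read $a$ *critical for $j$* if both of the following hold:

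- There are reads $g_j=a_1,\dots,a_{e_j}=a$, in strictly increasing rounds, each of which before the last points to the cell of the next.
- Read $g_{j+1}$ is made in a round no later than that of $a$.

A critical read *succeeds* if it points to the cell of read $g_{j+1}$, using the least $j$ if it is critical for several.

Whether a read is critical, and the cell it must hit, are determined before its content is revealed. Its pointer is then uniform over at least $d-m$ values. It therefore succeeds with conditional probability at most $1/(d-m)$.

Each $j$ has at most one critical read. If the pattern occurs, the last reads of the first $t-1$ runs are distinct, they are the critical reads, and they all succeed. This has probability at most $(d-m)^{-(t-1)}$. A union bound over the patterns completes the proof. ∎

### 3.2 Lower Bounds on Audits and Prediction Size

**Theorem 3.** *Let $L$, $k$ and $d$ be as above, and consider a valid $R$-round procedure with any calibration set size. Suppose that one of the following holds:*

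*(a) $\Delta\le r^L$, and the procedure has slack $\Delta$ on every instance.*

*(b) $\alpha<r$, $\Delta\le\alpha r^{L-1}$, and the procedure has slack $\Delta$ on every $3$-small instance.*

*Then*
$$m\ \ge\ (1-2\delta)\left(\frac{d}{2R}\right)^{1-1/t}.$$

*Proof.* In each case we choose a score, a number $q_0$, and arbitrarily close $\gamma_+,\gamma_-$ such that
$$\theta=-:\ \ F^c(q)<1-\alpha\ \text{ for all }q<q_0,\qquad\quad \theta=+:\ \ F^c(q_0)>1-\alpha+\Delta. \tag{2}$$

*Case (a).* Let $z$ be uniform, and take $\gamma_+<\gamma_-=1$. Let the score be $u$ on $T_z\cup\{\star\}$, $2+u$ on $T_{-z}$, and $1+u$ elsewhere. Put
$$q_0=1+\min\left\{1,\frac{1-\alpha}{1-r^L}\right\}.$$
For $\theta=-$ we have $F^c(q)=(1-r^L)(q-1)$ on $[1,2]$, which gives the first half of (2). For $\theta=+$,
$$F^c(q_0)=1-\gamma_++\gamma_+\min\{1,\ 1-\alpha+r^L\}>1-\alpha+\Delta.$$

*Case (b).* Let $z=+$ always, and take $\gamma_+<\alpha/r<\gamma_-\le1$. Let the score be $u$ on the three classes $D=\{\star,o_+\}\cup T_+$, and $1+u$ elsewhere. Put $q_0=1$. Then
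$$p(y\notin D)=\begin{cases}\gamma_-r,&\theta=-,\\ \gamma_+(r-r^L),&\theta=+.\end{cases} \tag{3}$$
The first value exceeds $\alpha$, and the second is less than $\alpha-\Delta$. Thus (2) holds, and the instances with $\theta=+$ are $3$-small.

By (2), the event $\hat q\ge q_0$ has probability at least $1-\delta$ when $\theta=-$, and at most $\delta$ when $\theta=+$. If $m>d/2$, the claim is immediate. Otherwise apply Lemma 2 and let $\gamma_--\gamma_+\to0$. This gives $1-2\delta\le m^t(2R/d)^{t-1}$, which implies the claim. ∎

If $\Delta<r^L$ in case (a), we can take $\gamma_+=\gamma_-=1$. The clean class frequencies are then also the same in all instances. The bound therefore holds even if these frequencies and the exact distribution of $(x,\tilde y)$ are given.

We next show that a shortage of audits forces large sets, even for methods that ignore the score and promise only marginal coverage.

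**Theorem 4.** *Let $t\ge2$, $\alpha<r$ and $\Delta<\alpha r^{R(t-1)}$. Consider $R$-round procedures that use $o(k^{1-1/t})$ audits and return an arbitrary set predictor $\hat C$. Suppose that on every instance the coverage is at least $1-\alpha$, either in expectation or with probability at least $1-\delta$. Then there are $3$-small instances on which $\mathbb E|\hat C(x)|=\Omega(k)$.*

*Proof.* Use the instances of case (b) with one common $\gamma$. Choose it slightly above $\alpha/r$, so that $\gamma(r-r^L)<\alpha-\Delta$ still holds. Put $\beta=1-\alpha/(\gamma r)>0$. Let $\bar s$ be the mean of $|\hat C(x)|$ over the test input, and let $Z=\min\{1,\bar s/d\}$. The distribution of $x$ is fixed, so $Z$ is a function of the output alone.

Let $\theta=-$. The label is independent of $x$. By (3), the classes outside $D$ have total mass $\gamma r$, and each has mass at most $\gamma r/d$. The miscoverage of $\hat C$ is therefore at least $\gamma r(1-Z)$. Either form of the coverage guarantee implies $\mathbb EZ\ge\beta/2$.

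By Lemma 2, for $\theta=+$ we get $\mathbb E\bar s\ge d(\beta/2-\xi)$, and $\xi\to0$. Some table attains at least this average, and its instance is $3$-small. ∎

### 3.3 Estimating the Coverage from Walks

We now show that both bounds of Theorem 3 are attained. Fix a set predictor $C$ with miscoverage $\mu=p(y\notin C(x))$, and put $J=Rt$.

Run a Markov chain $v_0=y,v_1,v_2,\dots$ with transition matrix $Q$. Record the binary word $\omega$ with $\omega_j=\mathbb 1\{v_j\notin C(x)\}$, and write $\omega^+=(\omega_1,\omega_2,\dots)$ for its shift. Let $\tilde\omega$ be the word of a chain started at $\tilde y$ instead. By (1), $\tilde\omega$ is distributed as $\omega$ with probability $1-\epsilon$ and as $\omega^+$ with probability $\epsilon$. For every bounded statistic $\psi$, therefore,
$$\frac{\mathbb E\,\psi(\tilde\omega)}{1-\epsilon}=\mathbb E\bigl[\psi(\omega)+r\psi(\omega^+)\bigr]. \tag{4}$$

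For $\psi(\omega)=\sum_{j\ge0}(-r)^j\omega_j$ the bracket equals $\omega_0$, whose mean is $\mu$. Under uniform noise this recovers the NACP identity. In general, however, it requires an infinite walk. Truncating the series gives
$$\psi_1(\omega)=\sum_{j=0}^J(-r)^j\omega_j+\mathbb 1\{J\text{ odd}\}\frac{r^{J+1}}{1+r}.$$
The bracket then telescopes to $\omega_0-(-r)^{J+1}\omega_{J+1}+\mathbb 1\{J\text{ odd}\}r^{J+1}$, so
$$\omega_0\le\psi_1(\omega)+r\psi_1(\omega^+)\le\omega_0+r^{J+1}. \tag{5}$$
Also $|\psi_1|\le A$, where $A=1/(1-r)$.

When $C(x)$ is small, all its classes can be audited in advance, and only steps outside $C(x)$ are costly. We then want a statistic that is determined after $J$ such steps and whose error is multiplicative. The next lemma constructs one by repeatedly trimming an interval.

**Lemma 5.** *Let $\lambda=1/(1-r^J)$. There is a statistic $\psi_2$ with $|\psi_2|\le A$ such that*
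$$\omega_0\le\psi_2(\omega)+r\psi_2(\omega^+)\le\lambda\omega_0. \tag{6}$$
*Its value is determined by any prefix that contains $J$ ones. On two words that share their first $H$ letters, its values differ by at most $Ar^H$.*

*Proof.* Start from $a_0=-r/(1-r^2)$ and $b_0=1/(1-r^2)$, and define
$$(a_{j+1},b_{j+1})=\begin{cases}(a_j+\lambda^{\omega_j}r^j,\ b_j),&j+\omega_j\text{ odd},\\ (a_j,\ b_j-\lambda^{\omega_j}r^j),&j+\omega_j\text{ even}.\end{cases}$$
The sequence $a_j$ is nondecreasing, the sequence $b_j$ is nonincreasing, and
$$b_j-a_j=\frac{r^j}{1-r}-\frac{r^J}{1-r^J}\sum_{i<j}\omega_ir^i. \tag{7}$$

If there is a first $j$ with $b_j\le a_j$, let $\psi_2(\omega)$ be the endpoint that did not move in the step leading to it. Otherwise (7) shows that the endpoints have a common limit, and we take this limit. In both cases monotonicity gives
$$\psi_2(\omega)=\sup_j\min(a_j,b_j)=\inf_j\max(a_j,b_j). \tag{8}$$

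While $a_j<b_j$, the value lies in $[a_j,b_j]$, an interval of length at most $Ar^j$. This proves the bound on $|\psi_2|$ and the last claim. If the first $j$ letters contain $J$ ones, the sum in (7) is at least
$$r^{j-J}+\dots+r^{j-1}=r^{j-J}\,\frac{1-r^J}{1-r}.$$
Then $b_j\le a_j$, so the value is already determined.

To prove (6), let $a'_j,b'_j$ be the endpoints for $\omega^+$. We claim that
$$a_{j+1}=\lambda\omega_0-rb'_j,\qquad b_{j+1}=\omega_0-ra'_j.$$
For $j=0$ this follows from $a_0=-rb_0$ and $b_0=1-ra_0$. It persists by induction: moving a letter one position later switches the endpoint it acts on and multiplies its step by $r$. Hence
$$\omega_0-r\max(a'_j,b'_j)\ \le\ \min(a_{j+1},b_{j+1})\ \le\ \lambda\omega_0-r\max(a'_j,b'_j).$$
Take the supremum over $j\ge0$ and apply (8). The omitted term $\min(a_0,b_0)=a_0$ has no effect, because $a_1\ge a_0$ and $b_1\ge b_0-1>a_0$. ∎

### 3.4 Long Walks from Few Rounds

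A *segment* from class $v$ is obtained by auditing $v$, then auditing the answer, and so on for $R$ rounds. Its $R$ entries form a walk with transition matrix $P$. Any number of independent segments can be generated in parallel.

To walk further, we need segments that were started, in advance, where other segments end. Algorithm 1 prepares them at frequent noisy labels and at a random subset of the classes. A class may still run out of segments, since the walks can concentrate on classes that are rare in the data. We treat such a class as noise-free in all later walks, and show that the resulting error is small.

We use the algorithm in two settings:

- **(a)** $\psi=\psi_1$, $B(x)=\emptyset$ and $\Lambda(\mu)=\mu+r^{J+1}$.
- **(b)** $\psi=\psi_2$, $B(x)=C(x)$ and $\Lambda(\mu)=\mu/(1-r^J)$.

---

**Algorithm 1: Miscoverage estimation from $R$ rounds of audits**

*Input:* $C$, $B$, $\psi$ and integers $H,N,M$. Put $\nu=k^{-1/t}$.

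1. Take $M$ calibration pairs, and let $c_v$ be the number with noisy label $v$. For each class $v$ build $t-1$ stacks of $c_v+1$ *tickets*. Each of the top $c_v$ tickets carries a segment from $v$ and has weight $1$. The bottom ticket, independently with probability $\nu$, carries a segment from $v$ and has weight $1/\nu$. Otherwise it is blank and has weight $0$.

2. Take $N$ further pairs $(x_i,\tilde y_i)$. Give pair $i$ one private segment from $\tilde y_i$, and $H$ private segments from each class of $B(x_i)$. Generate all the segments of Steps 1 and 2 in parallel.

3. Process $i=1,\dots,N$ in order. Let $K_i$ be the set of classes that have an empty stack before walk $i$ begins. Start at $v_0=\tilde y_i$ with $W_i=1$, holding the private segment from $\tilde y_i$. Repeat Step 4 until $H$ steps have been made or $J$ of the positions $v_1,v_2,\dots$ lie outside $B(x_i)$.

4. If the current class $v$ is in $K_i$, stay at $v$. Otherwise toss a fair coin. On tails, stay at $v$ and multiply $W_i$ by $-2/r$. On heads, multiply $W_i$ by $2/\epsilon$ and proceed as follows.
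   - If $v\in B(x_i)$, replace the held segment by an unused private segment from $v$.
   - If $v\notin B(x_i)$ and the held segment is fully read, remove the top ticket from stack $j$ of $v$, where this is the walk's $j$th ticket. Multiply $W_i$ by its weight and hold its segment. A blank ticket ends the walk.
   - Move to the next unread entry of the held segment.

5. Let $\Psi_i$ be the value of $\psi$ on the word of walk $i$, padded with zeros. Return
$$\hat\mu=\frac1N\sum_{i=1}^NZ_i,\qquad Z_i=\frac{W_i\Psi_i}{1-\epsilon}.$$

---

**Lemma 6.** *Fix $\eta,\delta'\in(0,1)$ and $s'$, and suppose that $|B(x)|\le s'$ for all $x$. In either setting, Algorithm 1 can be run with $O(k^{1-1/t})$ calibration pairs and audits so that, on every instance, with probability at least $1-\delta'$,*
$$\mu-3\eta\le\hat\mu\le\Lambda(\mu)+3\eta.$$

*Proof.* Choose $H\ge J$ with $2Ar^H\le\eta$, and set
$$N=\left\lceil\frac{12A^2(2/\epsilon)^{2H}k^{1-1/t}}{\delta'\eta^2}\right\rceil,\qquad M=\left\lceil\frac{48A^2tN}{\delta'\eta^2}\right\rceil.$$

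*The walks are well defined.* A ticket is taken only after all $R$ entries of the held segment have been visited. All these entries lie outside $B(x_i)$, since otherwise the segment would have been replaced. When its $j$th ticket is taken, the walk has thus made at least $jR$ visits outside $B(x_i)$ and has not stopped. Hence $j\le t-1$. The required stack is nonempty, because $v\notin K_i$ and a walk uses each stack at most once.

*The exhausted classes have small mass.* Let $K$ be the set of classes with an empty stack at the end, so that $K_i\subseteq K$ for all $i$. At most $tN$ tickets are taken in total, which gives $\sum_{v\in K}(c_v+1)\le tN$. Let $\tilde\rho$ be the distribution of $\tilde y$. By the Cauchy–Schwarz inequality,
$$\tilde\rho(K)^2\le tN\sum_v\frac{\tilde\rho_v^2}{c_v+1}.$$
The count $c_v$ is binomial, so for $\tilde\rho_v>0$,
$$\mathbb E\frac1{c_v+1}=\frac{1-(1-\tilde\rho_v)^{M+1}}{(M+1)\tilde\rho_v}.$$
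Thus $\mathbb E\tilde\rho(K)^2\le tN/M$. By Markov's inequality, $4A\tilde\rho(K)\le\eta$ except with probability $\delta'/3$.

*Conditional means.* Let $\mathcal F_{i-1}$ contain the $M$ pairs of Step 1 and everything read during the first $i-1$ walks. It determines $K_i$. Given $\mathcal F_{i-1}$, pair $i$ and the tickets not yet taken have their original distributions.

Given the past, a ticket's weight has mean one, and a newly read entry is a fresh draw from $P(v,\cdot)$. The weighted transition matrix of a step from $v\notin K_i$ is therefore
$$\frac12\cdot\frac2\epsilon P-\frac12\cdot\frac2rI=\frac{P-(1-\epsilon)I}{\epsilon}=Q.$$
Let $Q_i$ be $Q$ with the rows in $K_i$ replaced by rows of the identity. Multiplying over the steps, $\mathbb E[W_i\Psi_i\mid\mathcal F_{i-1}]$ equals the mean of the stopped and padded statistic along a $Q_i$-chain started at $\tilde y$.

We make two replacements. First, replace the stopped word by the infinite word. In setting (a) this has no effect. In setting (b) it changes the statistic by at most $Ar^H$, by Lemma 5.

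Second, draw $\tilde y$ using $(1-\epsilon)I+\epsilon Q_i$ in place of $P$. The two noisy labels can be coupled to differ with probability at most
$$\epsilon\,p(y\in K_i)\le r\tilde\rho(K_i)\le\tilde\rho(K_i),$$
where we used $\tilde\rho(K_i)\ge(1-\epsilon)p(y\in K_i)$.

After these replacements, (4) applies with the stochastic matrix $Q_i$. By (5) or (6), its value lies in $[\mu,\Lambda(\mu)]$. Since $|\psi|\le A$ and $1/(1-\epsilon)\le2$, we obtain
$$\mu-\eta-4A\tilde\rho(K_i)\ \le\ \mathbb E[Z_i\mid\mathcal F_{i-1}]\ \le\ \Lambda(\mu)+\eta+4A\tilde\rho(K_i). \tag{9}$$

*Fluctuations.* Let $V_i$ be the product of the ticket weights in walk $i$. It has conditional mean one, and $0\le V_i\le\nu^{-(t-1)}=k^{1-1/t}$. Since $|Z_i|\le2A(2/\epsilon)^HV_i$,
$$\mathbb EZ_i^2\le4A^2(2/\epsilon)^{2H}k^{1-1/t}.$$
The martingale differences $Z_i-\mathbb E[Z_i\mid\mathcal F_{i-1}]$ are uncorrelated. By Chebyshev's inequality, their average is at most $\eta$ in absolute value, except with probability $\delta'/3$. Together with (9) and the bound on $\tilde\rho(K)$, this gives the stated accuracy.

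*Budget.* The expected number of nonblank bottom tickets is $(t-1)k\nu\le tk^{1-1/t}$. If their number exceeds $3tk^{1-1/t}/\delta'$, we abort before auditing and return $\hat\mu=1$. This has probability at most $\delta'/3$. Otherwise the number of audits is at most
$$R\left(N(1+Hs')+tM+\frac{3tk^{1-1/t}}{\delta'}\right)=O(k^{1-1/t}).$$
The three failure probabilities sum to at most $\delta'$. ∎

### 3.5 Coverage Guarantees

**Theorem 7.** *In each of the following cases there is a valid $R$-round procedure that uses $O(k^{1-1/t})$ calibration pairs and audits.*

*(a) If $\Delta>r^{Rt+1}$, it has slack $\Delta$ on every instance.*

*(b) If $\Delta>\alpha r^{Rt}$ and $s$ is fixed, it has slack $\Delta$ on every $s$-small instance.*

*Proof.* Use the corresponding setting of Algorithm 1. The hypothesis says that $\Lambda(\alpha-\Delta)<\alpha$. We can therefore choose $\eta>0$ with
$$\Lambda(\alpha-\Delta+2\eta)+6\eta\le\alpha.$$

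As candidate thresholds, take the scores $S(x,\tilde y)$ of $G=\lceil(2/\eta)\log(2/\delta)\rceil$ calibration pairs. The variable $F^c(S(x,y))$ is uniform, and $\tilde y=y$ with conditional probability at least $1/2$. Hence, except with probability $e^{-G\eta/2}\le\delta/2$, some candidate $q^*$ satisfies
$$1-\alpha+\Delta-\eta\le F^c(q^*)\le1-\alpha+\Delta.$$

For each candidate $q$, run Algorithm 1 on fresh data with $\delta'=\delta/(2G)$. All runs share the same $R$ rounds. In case (a), use $C=C_q$. In case (b), use $C(x)=C_q(x)$ if $|C_q(x)|\le s/\eta$, and $C(x)=\emptyset$ otherwise. Accept $q$ if $\hat\mu\le\alpha-3\eta$. Return the smallest accepted candidate, or $+\infty$ if there is none.

With probability at least $1-\delta/2$, all runs satisfy Lemma 6. Every accepted candidate then has $1-F^c(q)\le\mu\le\alpha$. This proves validity on every instance.

For $q^*$ we have $\mu\le\alpha-\Delta+2\eta$. In case (b) this uses $s$-smallness: $\mathbb E|C_{q^*}(x)|\le s$, so discarding the large sets adds at most $\eta$ to the miscoverage. By the choice of $\eta$, the candidate $q^*$ is accepted. Thus $\hat q\le q^*$, which gives the slack bound. ∎

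Let $m^*(k)$ be the smallest audit budget of a valid $R$-round procedure, with any calibration set size, that has slack $\Delta$ on every instance. Define $m_s^*(k)$ in the same way, with the slack required only on $s$-small instances. Theorems 3 and 7 give our main result.

**Corollary 8.** *For all integers $R,t\ge1$,*
$$r^{Rt+1}<\Delta\le r^{R(t-1)+1}\quad\Longrightarrow\quad m^*(k)=\Theta(k^{1-1/t}).$$
*If $\alpha<r$ and $s\ge3$, then*
$$\alpha r^{Rt}<\Delta\le\alpha r^{R(t-1)}\quad\Longrightarrow\quad m_s^*(k)=\Theta(k^{1-1/t}).$$

### 3.6 The Case of Uniform Noise

Corollary 8 concerns the worst noise matrix. If the noise happens to be uniform, one round suffices to approach the NACP guarantee, while retaining validity under every other matrix.

Audit each noisy label $\tilde y_i$ once, obtaining $\tilde y_i'$. Let $\hat F^n$ and $\hat F^{a}$ be the empirical distribution functions of $S(x_i,\tilde y_i)$ and $S(x_i,\tilde y_i')$. Define
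$$\hat F=\frac{2\hat F^n}{1-\epsilon}-\frac{\hat F^{a}}{(1-\epsilon)^2},\qquad \Delta_n=\frac{3-2\epsilon}{(1-\epsilon)^2}\sqrt{\frac{\log(4/\delta)}{2n}}.$$

**Proposition 9.** *On every instance, with probability at least $1-\delta$, we have $F^c(q)\ge\hat F(q)-\Delta_n$ for all $q$. If the noise is uniform with level $\epsilon$, then on the same event*
$$F^c(q)\le\hat F(q)+\Delta_n+r^2\,\frac{\mathbb E|C_q(x)|}{k}.$$

*Proof.* We have $2P/(1-\epsilon)-P^2/(1-\epsilon)^2=I-r^2Q^2$. Hence $\mathbb E\hat F(q)=F^c(q)-r^2p(v_2\in C_q(x))$, where $v_2$ is two $Q$-steps from $y$. Under uniform noise, the last probability is $\mathbb E|C_q(x)|/k$.

By the DKW inequality (Massart, 1990), an empirical distribution function has uniform error above $\eta$ with probability at most $2e^{-2n\eta^2}$. Applying this to $\hat F^n$ and $\hat F^a$ gives $\sup_q|\hat F(q)-\mathbb E\hat F(q)|\le\Delta_n$ with probability at least $1-\delta$. ∎

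## 4 Related Work

**CP with noisy labels.** The closest works are Penso et al. (2025) and Sesia et al. (2023). The first obtains a guarantee free of $k$ under known uniform noise; see also Penso (2026). The second treats general contamination models and also allows their parameters to be estimated. Clarkson et al. (2024) and Bortolotti et al. (2025) give further corrections for a specified noise model.

These works bound the error of particular procedures. Corollary 8 determines how much must be measured about the noise by any procedure. We are not aware of a published result that gives this dependence on the tolerance and the number of rounds.

**Estimation by walks.** Several ingredients of our upper bound are classical. Evaluating a Neumann series by random walks is the method of von Neumann and Ulam (Forsythe and Leibler, 1950); see Andoni et al. (2019) for sublinear algorithms. Adding further misclassification and extrapolating back is the idea of the misclassification SIMEX method (Küchenhoff et al., 2006). Joining short walks prepared at sampled vertices appears in Das Sarma et al. (2011). Our additions are the trimming statistic of Lemma 5, which gives the exact critical values for small sets, and the treatment of exhausted classes, which removes all balance assumptions.

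**Pointer chasing.** Lemma 2 is a pointer-chasing argument (Nisan and Wigderson, 1993). Such arguments give round hierarchies in property testing (Canonne and Gur, 2018). Hidden parities are used for streaming lower bounds by Verbin and Yu (2011) and Assadi and N (2021). Exponents of the form $1-1/t$ also arise in the estimation of learnability (Kong and Valiant, 2018). The step specific to label noise is Lemma 1, which hides the parity completely from the noisy data while leaving a coverage gap of exactly $r^L$.

## 5 Numerical Illustration

We evaluate the critical values at $\epsilon=0.2$ and $1-\alpha=0.9$, the main setting of Penso et al. (2025). Here $r=1/4$. The entries of Table 1 are computed from Corollary 8; no experiments were run.

**Table 1.** Infimum of the attainable slack, in percentage points, as $k\to\infty$.

| Audit budget | All instances, $R=1$ | All instances, $R=2$ | Small sets, $R=1$ | Small sets, $R=2$ |
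|---|---|---|---|---|
| $O(1)$ | 6.25 | 1.56 | 2.50 | 0.625 |
| $O(k^{1/2})$ | 1.56 | 0.098 | 0.625 | 0.039 |
| $O(k^{2/3})$ | 0.39 | 0.0061 | 0.156 | 0.0024 |

On ImageNet, NACP has a reported coverage of $91.9\%$, an excess of $1.9$ points. Guaranteeing this slack under an unknown matrix takes $\Theta(\sqrt k)$ audits in one round, even when three classes per prediction would suffice. With two rounds, the budget is independent of $k$. These statements describe growth in $k$. The constants in Theorem 7 are large, and we do not claim that Algorithm 1 is practical at $k=1000$.

## 6 Conclusions

We determined how far a coverage guarantee that is independent of the number of classes extends when the noise matrix must be measured. With $R$ rounds of audits it holds exactly for slack above $r^{R+1}$, or above $\alpha r^R$ for small prediction sets when $\alpha<r$. For smaller slack the optimal budget is $\Theta(k^{1-1/t})$, with $t$ given by Corollary 8, and additional noisy calibration data cannot reduce it. The optimal constants, and the optimal budget when the set size grows with $k$, remain open.
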